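# THE MINIMAL SIGNAL TO NOISE RATIO FOR COUNTING SIGNIFICANT COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far from zero the non null means of $n$ independent observations must be for their number to be estimable with error $O(\sqrt n)$. For a large class of noise distributions, with characteristic function $\hat f$, the minimal gap is equivalent to
$$\frac2\pi\int_1^\infty \min\Big\{-\log|\hat f(\xi)|,\ \tfrac12\log n\Big\}\frac{d\xi}{\xi^2},$$
and any fixed gap suffices if this integral stays bounded. For Gaussian noise we find the exact minimax exponent of the error, at every polynomial sparsity level and every gap $A\sqrt{\log n}$. With a positive proportion of signals, the rate $\sqrt n$ is crossed at a sharp threshold $A^\star\in[0.61,2/\pi]$. One estimator attains all the Gaussian exponents without knowing the gap, the sparsity or the variance. It is also a lower confidence bound for every mean vector.

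**Mathematics Subject Classification.** 62C20, 62G05, 31A05.

**Keywords and phrases.** Adaptive estimation, proportion of false null hypotheses, random thresholding, logarithmic integral, obstacle problem.

## 1. Introduction

Suppose that we observe
$$y_i=\mu_i+\varepsilon_i,\qquad i=1,\dots,n,$$
where the $\varepsilon_i$ are i.i.d. with density $f$. We wish to estimate the number $k$ of non zero means. Let $\Theta(s,a)$ be the set of vectors $\mu$ with at most $s$ non zero coordinates, all of which lie in $S_a=\{x\in\mathbb R:|x|\ge a\}$. The minimax risk is
$$R_n(s,a)=\inf_{\hat k}\sup_{\mu\in\Theta(s,a)}\mathbb E|\hat k-k|.$$

Lavielle and Ludeña [17] estimate $k$ from partial sums of the ordered observations (see also [15]). When $k$ is proportional to $n$ they obtain an error of order $\sqrt n$, provided that $a$ exceeds twice the size of the largest noise term. Their Remark 2.2 argues that this condition cannot be relaxed by much, and so raises the question of the minimal signal to noise ratio. For standard Gaussian noise the barrier indicated there is about $2.41\sqrt{\log n}$. For Cauchy noise it is at least of order $n$.

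We answer this question in the minimax sense. Theorem 2.1 shows that the minimal gap is given by a logarithmic integral of the characteristic function, and can be far smaller than the extremes of the noise. For Cauchy noise it is $(2/\pi)\log\log n$.

The Gaussian distribution is a borderline case, in which the tails and the characteristic function act on the same scale. Theorem 2.2 gives the exact exponent of $R_n$ in this case, and attains it adaptively. Theorem 2.3 places the minimal gap between $0.61\sqrt{\log n}$ and $0.64\sqrt{\log n}$. At such a gap every selection rule misclassifies more than $n^{0.94}$ coordinates in the worst case.

Earlier work mostly concerns the proportion $k/n$. Fourier estimators were introduced by Jin [14]. Their optimal rates over smoothness classes, with no gap, are logarithmic for Gaussian noise [4, 11]. Cai, Jin and Low [5] find the polynomial rates in sparse Gaussian mixtures whose non zero means are all equal. The closest result for unequal means is that of Carpentier and Verzelen [6], whose conditions on the size of the coefficients are optimal up to multiplicative constants. On the scale $\sqrt{\log n}$ those constants enter the exponent of the error, so neither the exponent nor the threshold follows from [6].

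Our adaptive estimator selects the sparsest model inside a confidence band. This principle goes back to Donoho [8] and is used in [2, 5, 18]. Its optimality here supplies the link, left open in [17], between estimating $k$ and bounding the proportion of false null hypotheses. Our lower bounds use the duality between linear estimators and two-point tests [9, 19]. Polyanskiy and Wu [19] also combine this duality with complex analysis, in discrete models. The role of logarithmic integrals for functions with compact support is classical [1, 13, 16]. The construction of such functions through Hörmander's theorem is an idea of Bourgain, presented in [7].

Section 2 gives the procedures and the three theorems, which are proved in Sections 3, 4 and 5. Section 6 contains examples and an application to thresholding. Auxiliary lemmas are proved in the Appendix.

## 2. Describing the procedures

Throughout, $L=\log n$, $t_0\in(0,1)$ is fixed, and $Z$ is a standard normal variable.

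### 2.1. A first procedure, for a known distribution

Let $\hat f(\xi)=\mathbb Ee^{i\xi\varepsilon_1}$ and $\Omega=-\log|\hat f|$. Define
$$\Lambda(\ell)=\frac2\pi\int_1^\infty\frac{\Omega(\xi)\wedge\ell}{\xi^2}\,d\xi,\qquad a_n^\star=\Lambda(L/2).$$
The function $\Lambda$ is nondecreasing and concave, with $\Lambda(0)=0$. We use two conditions.

**LC.** $\hat f$ has no zero, and $\Omega(\xi)$ is a concave function of $\xi^2$.

**TL.** $f$ is even, $\Omega(\xi)/\log\xi\to\infty$ as $\xi\to\infty$, and $\Lambda(M(a))=o(a)$ as $a\to\infty$, where $M(a)=\sup_{|y|\le a}\log_+(1/f(y))$.

Under **LC**, $\Omega$ increases to infinity with $|\xi|$, and $\Omega(c\xi)\ge c^2\Omega(\xi)$ for $0\le c\le1$.

**Remark 2.1.** Laplace transforms are log-convex, so **LC** holds for every scale mixture of centered normal distributions. It also holds for exponential and gamma noise. For a scale mixture, $\Lambda(\ell)=O(\sqrt\ell)$ and $M(a)=O(a^2)$. One of these $O$'s is an $o$, and the last part of **TL** holds, unless the scale is bounded away from both $0$ and $\infty$.

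The procedure for a gap $a$ is as follows.

i) Choose an entire function $K$ of exponential type at most $a$ whose restriction to $\mathbb R$ is a probability density. Suitable kernels are constructed in Section 3.1.

ii) Set
$$\tilde k=n-\operatorname{Re}\sum_{j=1}^n\int_{\{\Omega\le L/2\}}K(\xi)\frac{e^{i\xi y_j}}{\hat f(\xi)}\,d\xi .$$

**Theorem 2.1.** *Assume* **LC** *and let $0<\eta<1$.*

*i) If $\Lambda(\infty)<\infty$, then $R_n(t_0n,a)=O(\sqrt n)$ for every fixed $a>0$.*

*ii) If $\Lambda(\infty)=\infty$, then $R_n(t_0n,(1+\eta)a_n^\star)=O(\sqrt n)$.*

*iii) If $\Lambda(\infty)=\infty$ and* **TL** *holds, then $R_n(t_0n,(1-\eta)a_n^\star)/\sqrt n\to\infty$.*

*The bounds in i) and ii) are attained by $\tilde k$.*

### 2.2. Gaussian noise with unknown variance

Now let $\varepsilon_i\sim\mathcal N(0,\sigma^2)$. The following procedure is scale invariant.

i) For $t\ge0$ and $\kappa>0$, compute
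$$N(t)=\#\{i:|y_i|>t\},\qquad D(t,\kappa)=\#\{i:\big||y_i|-t\big|\le\kappa\}.$$

ii) For a probability measure $\pi$ on $\mathbb R$, let $N_{\pi,\kappa}(t)=n\int\mathbb P(|x+\kappa Z|>t)\,d\pi(x)$. Say that $(\pi,\kappa)$ *fits* if
$$|N(t)-N_{\pi,\kappa}(t)|\le L^2\sqrt{1+D(t,\kappa)}\qquad\text{for all }t\ge0. \tag{1}$$

iii) Let $\hat k$ be the least $j\in\{0,\dots,n\}$ such that some pair with $\pi(\{0\})\ge1-j/n$ fits. Put $\hat k=n$ if there is none.

The asymptotic framework is:

**G1.** $s=t_0n^b$, with $0<b\le1$.

**G2.** $a=A\sigma\sqrt L$, with $0<A\le\sqrt2(1+\sqrt b)$.

The upper limit in **G2** is the boundary of exact support recovery [3]. Define
$$m(y)=\max\Big\{1-\frac{y^2}2,\ b-\frac{(A-|y|)_+^2}2\Big\},\qquad w(x)=\sup_{y\in\mathbb R}\Big\{b-\frac{m(y)}2-\frac{(x-y)^2}2\Big\}.$$
Up to a factor $n^{o(1)}$, $n^{m(y)}$ is the largest expected number of observations near $y\sigma\sqrt L$. The two terms in $m$ coincide at a single point $\tau>0$. It equals $A/2+(1-b)/A$ if $A^2\ge2(1-b)$, and $\sqrt{2(1-b)}$ otherwise. We have $0\le m(\tau)\le m\le1$ and $|w|\le1$, and both functions are Lipschitz.

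Let $\mathcal U$ be the set of subharmonic functions $u$ on $\mathbb C$ such that
$$u(x+iv)\le W(x+iv):=w(x)+v^2/2\ \text{ on }\mathbb C,\qquad u\le0\ \text{ on }S_A.$$
Set
$$\gamma=\max\Big\{0,\ \sup_{u\in\mathcal U}\ \sup_{0<x<A}u(x)\Big\},\qquad \rho=b-\gamma. \tag{2}$$
Since $\max w=w(\tau)=b-m(\tau)/2>0$, we always have $\rho\ge m(\tau)/2$.

**Theorem 2.2.** *i) There is an absolute $n_0$ such that $\mathbb P(\hat k\le k)\ge1-1/n$ for all $n\ge n_0$, $\mu\in\mathbb R^n$ and $\sigma>0$.*

*ii) Under* **G1** *and* **G2**, *with $R_n$ computed for known $\sigma$,*
$$1+R_n(s,a)=n^{\rho+o(1)}\qquad\text{and}\qquad\sup_{\mu\in\Theta(s,a)}\mathbb E|\hat k-k|\le n^{\rho+o(1)}.$$

**Theorem 2.3.** *i) If $A-\tau>(4/\pi)\sqrt b$, then $\rho=m(\tau)/2$. In particular, $\rho=1/2-A^2/16$ for $b=1$ and $8/\pi<A\le2\sqrt2$.*

*ii) Let $b=1$. Then $\rho$ is strictly decreasing in $A$, and $\rho=1-A+O(A^3)$ as $A\to0$. There is a constant*
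$$0.61\le A^\star\le2/\pi<0.64$$
*such that $\rho>1/2$ for $A<A^\star$ and $\rho<1/2$ for $A>A^\star$.*

**Remark 2.2.** Formula (2) determines $A^\star$, but we have no closed form for it. The factor $L^2$ in (1) is chosen for the proofs and has not been calibrated for finite samples.

## 3. Proof of Theorem 2.1

Two lemmas, proved in the Appendix, serve both here and in Section 4. We write $\mathbb D(z,r)$ for the disc of center $z$ and radius $r$.

**Lemma 3.1.** *Let $\varphi$ be continuous and subharmonic on $\mathbb C$, let $z_0\in\mathbb C$ and $0<r\le1$. There is an entire function $F$ with $F(z_0)=1$ such that, for an absolute constant $C$,*
$$|F(z)|\le Cr^{-2}(1+|z-z_0|)^3\exp\Big\{\sup_{\mathbb D(z,r)}\varphi-\inf_{\mathbb D(z_0,r)}\varphi\Big\}.$$

**Lemma 3.2.** *Let $16\le s\le n$ and $p=s/(4n)$. Let $\nu$ be a probability measure on $S_a$, and $f_0=(1-p)f+p\,f*\nu$. Let $d:\mathbb R\to\{0,1\}$ be measurable, and let $\Delta>0$ satisfy $\Delta\ge200\sqrt V$, where*
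$$V=n\,\mathbb E\,d(\varepsilon_1)+s\sup_{x\in S_a}\mathbb E[1-d(x+\varepsilon_1)].$$
*Then at least one of the following holds.*

*a) Every estimator of $k$ has, for some $\mu\in\Theta(s,a)$, an error of at least $\Delta/64$ with probability at least $1/8$.*

*b) There is a bounded function $h$ with $n\int h^2f_0\le\Delta^2$ such that $G(x)=\mathbb E(d+h)(x+\varepsilon_1)$ satisfies*
$$|G(x)-G(0)-1|\le\delta:=4\Delta/s\qquad(x\in S_a).$$

We also need the function
$$\Psi(\zeta)=\frac2\pi\,\zeta\arctan\frac1\zeta=\frac2\pi\int_0^1\frac{\zeta^2}{\zeta^2+q^2}\,dq,\qquad\operatorname{Re}\zeta>0.$$
It maps $(0,\infty)$ increasingly onto $(0,2/\pi)$, and its imaginary part is bounded. Apart from logarithmic singularities at $\pm i$, it extends continuously to the imaginary axis, with
$$\Psi(iq)=\begin{cases}\frac2\pi q\operatorname{artanh}q+iq,&|q|<1,\\[2pt] \frac2\pi q\operatorname{artanh}(1/q)\in(2/\pi,\infty),&|q|>1.\end{cases} \tag{3}$$

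In this section $\ell=L/2$, and $\mathcal Pg$ denotes the Poisson integral of $g$ in both half-planes.

### 3.1. The upper bounds

By the Paley–Wiener theorem, $\int K(\xi)e^{i\xi x}d\xi$ equals $1$ at $x=0$ and vanishes on $S_a$. Put $\Gamma=\int Ke^{\Omega\wedge\ell}$. The bias of $\tilde k$ is at most $n\int_{\{\Omega>\ell\}}K\le\Gamma\sqrt n$. Each of its $n$ independent terms is bounded by $\Gamma$. Hence $\mathbb E|\tilde k-k|\le2\Gamma\sqrt n$, and it suffices to find kernels with $\Gamma=O(1)$.

**1) The case $\Lambda(\infty)<\infty$.** We use Ingham's product [13]. Define $\xi_j>0$ by $\Omega(\xi_j)=j$, so that $\sum1/\xi_j<\infty$. With $\operatorname{sinc}x=\sin x/x$, take $K$ proportional to
$$\operatorname{sinc}^2(a\xi/4)\prod_{j\ge j_0}\operatorname{sinc}^2(e\xi/\xi_j).$$
For large $j_0$ the type is at most $a$. At least $\Omega(\xi)-j_0$ factors are at most $e^{-2}$. Thus $K(\xi)\le Ce^{-\Omega(\xi)}/(1+\xi^2)$, which proves i).

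**2) The case $\Lambda(\infty)=\infty$.** Consider first
$$u_1(z)=\tfrac2\pi|\operatorname{Im}z|-\mathcal P\big[\tfrac12(\xi^2\wedge1)\big](z).$$
The bounded function $\frac1\pi[(1+\zeta^2)\arctan(1/\zeta)-\zeta]$ has real part $(1-q^2)_+/2$ at $\zeta=iq$, and its derivative is $\Psi-2/\pi$. It follows that $u_1(i\zeta)=\operatorname{Re}\int_0^\zeta\Psi$. By (3), the derivative of $u_1$ in the direction leaving the real axis is nonnegative at every real point other than $\pm1$. Since $u_1$ is continuous, and harmonic off $\mathbb R$, it is subharmonic on $\mathbb C$.

Write $\Lambda=\Lambda(\ell)$, take $n$ large, and let $g(\xi)=\min\{\Omega(1)\xi^2,\Omega(\xi),\ell\}$. Then $g=\Omega\wedge\ell$ for $|\xi|\ge1$. As a function of $\xi^2$, $g$ is concave, linear on $[0,1]$ and eventually constant. Therefore $g(\xi)=\int\frac12(\xi^2\wedge T^2)\,d\lambda(T)$ for a finite positive measure $\lambda$ with compact support in $[1,\infty)$. So
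$$u(z)=\int T^2u_1(z/T)\,d\lambda(T)=\Lambda'|\operatorname{Im}z|-\mathcal Pg(z)$$
is subharmonic, where
$$\Lambda'=\frac2\pi\int T\,d\lambda=\frac2\pi\int_0^\infty\frac{g(\xi)}{\xi^2}\,d\xi=\Lambda+\frac2\pi\Omega(1).$$

Let $r=1/\Lambda'$. On $\mathbb D(0,r)$ we have $\mathcal Pg\le\Omega(1)+4r\Lambda\le C$. For real $|\xi|\ge2$ and $z\in\mathbb D(\xi,r)$,
$$\mathcal Pg(z)\ge(1-r)g(|\xi|-2)\ge(1-r)(1-2/|\xi|)^2g(\xi).$$
Consequently $(1+\eta/2)u\le C_\eta-g(\xi)$ on $\mathbb D(\xi,r)$, for all real $\xi$. Apply Lemma 3.1 to $\varphi=(1+\eta/2)u/2$ at $z_0=0$. We obtain $F$ of type at most $(1+\eta/2)\Lambda'/2$, with $F(0)=1$ and
$$|F(\xi)|^2\le C_\eta\Lambda^4(1+|\xi|)^6e^{-g(\xi)}\qquad(\xi\in\mathbb R).$$

Put $K_0(z)=F(z)\overline{F(\bar z)}\operatorname{sinc}^{2J}z$ with $J=\lfloor\eta\Lambda/8\rfloor$. Its type is at most $a=(1+\eta)\Lambda$. It is nonnegative and integrable on $\mathbb R$, and Fourier inversion gives $1=K_0(0)\le(a/\pi)\int K_0$. Moreover,
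$$\int_{|\xi|>1}K_0e^{\Omega\wedge\ell}\le C_\eta\Lambda^4(\sin1)^{2J-8}=o(1/a).$$
Thus $K=K_0/\int K_0$ has $\Gamma\le e^{\Omega(1)}+o(1)$. This proves ii).

### 3.2. The lower bound

Let $a=(1-\eta)\Lambda(\ell)$ and fix $c_0\ge200$. Apply Lemma 3.2 with $s=t_0n$, $d=0$, $\Delta=c_0\sqrt n$, and $\nu$ of density $a/(2x^2)$ on $S_a$. As $c_0$ is arbitrary, it is enough to exclude b) for large $n$. Suppose that b) holds. Constants may now depend on $f,\eta,t_0,c_0$. Write $M=M(2a)$.

We have $f_0\ge ce^{-M}$ on $[-2a,2a]$ and $f_0(y)\ge c/y^2$ elsewhere. Also $|G(0)|\le2c_0$. Hence $h_1=1+G(0)-h$ satisfies
$$\int\frac{h_1(y)^2}{1+y^2}\,dy\le Ce^M.$$
The bounded continuous function $H(x)=\mathbb Eh_1(x+\varepsilon_1)$ satisfies $H(0)=1$, and $|H|\le Ce^{-\ell}$ on $S_a$.

Let $\chi(x)=\operatorname{sinc}^4(x/4)$, whose Fourier transform is $C^1$ and supported in $[-1,1]$. Put
$$B(\xi)=\int H(x)\chi(x)e^{i\xi x}dx=\int h_1(y)\,\big(f*(\chi e^{i\xi\cdot})\big)(y)\,dy.$$
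Since $f$ is even, $\hat f=e^{-\Omega}$. By concavity, $|\Omega'(\xi)|\le2\Omega(\xi)/|\xi|$ almost everywhere. The Cauchy–Schwarz inequality and Plancherel's identity then give, for $|\xi|$ beyond a fixed $\xi_0$,
$$|B(\xi)|\le Ce^{M}\big(1+\Omega(|\xi|-1)\big)e^{-\Omega(|\xi|-1)}\le Ce^{M-(1-\eta/2)\Omega(\xi)}. \tag{4}$$

Let $\ell_0=C_1(1+M)$ and define $T>0$ by $\Omega(T)=\ell_0$. If $C_1$ is large, **TL** and (4) give $\xi_0\le T\le e^{\ell_0}$ and $\int_{|\xi|>T}|B|\le1$. Since $\int B=2\pi$, we get $\sup|B|\ge2e^{-\ell_0}$. By **TL** and the concavity of $\Lambda$,
$$\Lambda(4\ell_0)=o(\Lambda(\ell)),\qquad\text{and hence}\qquad\ell_0=o(\ell). \tag{5}$$

Now consider the entire function $E(z)=\int_{-a}^aH(x)\chi(x)e^{izx}dx$. On $\mathbb R$ it differs from $B$ by at most $Ce^{-\ell}$. Its modulus therefore attains a maximum over $\mathbb R$, of at least $e^{-\ell_0}$, at some point $\xi_1$. By (4), $|E|\le\exp\{\ell_0-(1-\eta/2)(\Omega\wedge\ell)\}$ for $|\xi|\ge\xi_0$. So for all real $\xi$,
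$$\log\frac{|E(\xi_1)|}{|E(\xi)|}\ge q(\xi):=(1-\eta/2)\big(\Omega(\xi)\wedge\ell-4\ell_0\big)_+ .$$
In particular $q$ vanishes on $[-|\xi_1|,|\xi_1|]$.

The function $e^{-a|\operatorname{Im}z|}E(z)$ is bounded, so $\log|E(z)|\le a|\operatorname{Im}z|+\mathcal P[\log|E|](z)$. Add these inequalities at $z=\xi_1\pm iv$ and subtract $2\log|E(\xi_1)|$. The left side is then $O(v^2)$. Dividing by $2v$ and letting $v\downarrow0$, we find
$$a\ge\frac1\pi\int\frac{q(\xi)}{(\xi-\xi_1)^2}\,d\xi\ge\frac2\pi\int_1^\infty\frac{q(\xi)}{\xi^2}\,d\xi=(1-\eta/2)\big(\Lambda(\ell)-\Lambda(4\ell_0)\big).$$
The second inequality uses $(\xi-\xi_1)^{-2}+(\xi+\xi_1)^{-2}\ge2\xi^{-2}$ for $\xi>|\xi_1|$. By (5), this contradicts $a=(1-\eta)\Lambda(\ell)$. $\square$

## 4. Proof of Theorem 2.2

We may take $\sigma=1$. Let $\pi_\mu=n^{-1}\sum_i\delta_{\mu_i}$. The next two lemmas are proved in the Appendix. The first implies part i) of the theorem.

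**Lemma 4.1.** *For $n\ge n_0$ and every $\mu$, the pair $(\pi_\mu,1)$ fits with probability at least $1-1/n$. Under* **G1** *and* **G2**, *for each $\eta>0$, all large $n$ and all $\mu\in\Theta(s,a)$, we have with probability at least $1-1/n$*
$$D(y\sqrt L,2)\le n^{m(y)+\eta}\qquad\text{for all }y\ge0.$$

**Lemma 4.2.** *If $\pi_n(\{0\})$ and $\pi'_n(\{0\})$ are at least $1-t_0$, and $\sup_t|N_{\pi_n,\kappa_n}(t)-N_{\pi_n',1}(t)|=o(n)$, then $\kappa_n\to1$.*

### 4.1. The upper bound

We turn a nearly extremal element of $\mathcal U$ into a function whose expectation counts the signals. Write $\mathcal T_\kappa g(x)=\mathbb Eg(x+\kappa Z/\sqrt L)$. In exponents, $C$ depends only on $A$ and $b$.

**Lemma 4.3.** *Let $0<\eta<\min(\gamma,1/10)$. There are $\kappa_0\in(0,1)$ and, for large $n$, a smooth even function $g$ such that*
$$|g'(y)|\le n^{\rho-m(y)/2+C\eta}e^{-y^2}, \tag{6}$$
*and, whenever $|\kappa^2-1|\le1-\kappa_0^2$,*
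$$0\le\mathcal T_\kappa g\le1,\qquad\mathcal T_\kappa g(0)\le2/n,\qquad\mathcal T_\kappa g\ge1-n^{-\gamma+C\eta}\ \text{ on }S_A. \tag{7}$$

*Proof.* Choose $u\in\mathcal U$ and $x_0\in(0,A)$ with $u(x_0)\ge\gamma-\eta$. Put
$$\tilde u(z)=(1-\eta)u(z)+\lambda(\log|z|-\operatorname{Re}z^2),$$
with $0<\lambda\le\eta/6$ so small that $|\tilde u(x_0)-\gamma|\le3\eta$. Then $\tilde u(0)=-\infty$. Since $\log|z|\le|z|^2/2$, we have $\tilde u\le-\lambda x^2/2$ on $S_A$, and everywhere
$$\tilde u(x+iv)\le w(x)+\eta+(1-\eta/2)v^2/2-\lambda x^2/2.$$
Let $u^*(z)=\sup_{\mathbb D(z,2r)}\tilde u$. For a small fixed $r$,
$$u^*(x+iv)\le w(x)+2\eta+(1-\eta/4)v^2/2-\lambda x^2/4, \tag{8}$$
$$u^*(x)\le\eta-\lambda x^2/8\ \text{ on }S_{A-r},\qquad u^*\le-2\ \text{ on }[-r,r], \tag{9}$$
and $u^*\le\gamma+4\eta$ on $\mathbb D(x_0,r)$. Indeed, (8) holds because $w$ is Lipschitz, and it implies (9) for large $|x|$. The other assertions follow from upper semicontinuity and compactness.

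Let $\varphi$ be a radial mollification of $\tilde u$ at radius $r$. It is continuous, subharmonic and at least $\tilde u$. Choose $r'\le r$ such that $\varphi\ge\gamma-4\eta$ on $\mathbb D(x_0,r')$. Lemma 3.1, applied to $L\varphi/2$ with radius $r'$, gives $F$ with $F(x_0)=1$ and
$$|F(z)|^2\le C_\eta(1+|z|)^6n^{u^*(z)-\gamma+4\eta}.$$
Thus $|F|\le C_\eta n^{4\eta}$ on $\mathbb D(x_0,r)$. By Cauchy's estimate, $|F|\ge1/2$ on an interval of length $c_\eta n^{-4\eta}$ about $x_0$.

Put $Q(z)=F(z)\overline{F(\bar z)}$ and
$$G(z)=\frac1I\int_0^z\zeta\,[Q(\zeta)+Q(-\zeta)]\,d\zeta,$$
where $I\ge c_\eta n^{-4\eta}$ is chosen so that $G(+\infty)=1$. The entire function $G$ is even, and it increases from $0$ to $1$ on $[0,\infty)$. For large $n$,
$$|G'(z)|\le(1+|z|)^7n^{\bar u(z)-\gamma+9\eta}, \tag{10}$$
where $\bar u(z)$ is the maximum of $u^*$ over $\pm z,\pm\bar z$. This function also satisfies (8) and (9). Hence $G\le1/n$ on $[-r,r]$, and $G\ge1-n^{-\gamma+10\eta}$ on $S_{A-r}$.

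Take $1-\kappa_0^2=\min(\eta,r^2/4)$ and define $g(y)=\mathbb EG(y+i\kappa_0Z/\sqrt L)$. By (8) and (10), this is a bounded, real, even function. The mean value property gives $\mathcal T_{\kappa_0}g=G$. So $\mathcal T_\kappa g=\mathcal T_{\kappa'}G$ with $\kappa'^2=\kappa^2-\kappa_0^2\le r^2/2$. Since $\mathbb P(\kappa'|Z|>r\sqrt L)\le1/n$, we obtain (7).

By Cauchy's theorem, for every real $x$,
$$g'(y)=\sqrt{\frac L{2\pi\kappa_0^2}}\int G'(x+iv)\,n^{(x+iv-y)^2/(2\kappa_0^2)}\,dv.$$
The function $(y^2+m(y))/2$ is convex, being a maximum of two convex functions. Let $x$ be one of its subgradients at $y$. Then $|x-y|\le C$, and the supremum defining $w(x)$ is attained at $y$:
$$w(x)+(x-y)^2/2=b-m(y)/2. \tag{11}$$
Inserting (8), (10) and (11) in the integral proves (6). $\square$

We now work on the two events of Lemma 4.1. Their complements contribute at most $2$ to the risk. On them $0\le k-\hat k\le s$, which settles the case $\gamma=0$.

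If $\gamma>0$, let $(\pi,\kappa)$ be a fitting pair with $\pi(\{0\})\ge1-\hat k/n\ge1-t_0$. Both $(\pi,\kappa)$ and $(\pi_\mu,1)$ fit, so Lemma 4.2 gives $|\kappa^2-1|\le1-\kappa_0^2$ for large $n$, uniformly. Integration by parts, (1) and (6) yield
$$\Big|n\int\mathcal T_\kappa g\Big(\frac x{\sqrt L}\Big)d\pi(x)-\sum_i\mathcal T_1g\Big(\frac{\mu_i}{\sqrt L}\Big)\Big|\le2L^2\int_0^\infty|g'(y)|\sqrt{1+D(y\sqrt L,2)}\,dy\le n^{\rho+C\eta}.$$
By (7), the first term on the left is at most $\hat k+2$, and the sum is at least $k-n^{\rho+C\eta}$. As $\eta$ is arbitrary, the upper bound follows.

### 4.2. The lower bound

There is nothing to prove if $\rho=0$. Let $p=s/(4n)$.

**1) The case $\rho=m(\tau)/2>0$.** Draw the $\mu_i$ independently, equal to $\max(A,\tau)\sqrt L$ with probability $p$ and to $0$ otherwise. Then $\mu\in\Theta(s,a)$ with probability tending to one. The posterior odds of $\mu_i\ne0$ are bounded above and below when $|y_i-\tau\sqrt L|\le1/\sqrt L$. With probability tending to one there are $n^{m(\tau)+o(1)}$ such indices.

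Given the data, $k$ is then a sum of independent Bernoulli variables, with variance at least $n^{m(\tau)-o(1)}$. By the Berry–Esseen theorem, it differs from any prescribed number by at least half a standard deviation with probability at least $1/2$. Thus $R_n\ge n^{\rho-o(1)}$.

**2) The case $\rho>m(\tau)/2$.** Divide the observations by $\sqrt L$, so that the noise is $\mathcal N(0,1/L)$ and the gap is $A$. Fix $0<\eta<\rho-m(\tau)/2$. Apply Lemma 3.2 with $d(y)=\mathbf 1_{\{|y|>\tau\}}$, $\Delta=n^{\rho-\eta}$, and $\nu$ of density $A/(2x^2)$ on $S_A$. Gaussian tail bounds give $V\le2n^{m(\tau)}$. Also $\delta=(4/t_0)n^{-\gamma-\eta}$ and, uniformly in $y$,
$$nf_0(y)\ge n^{m(y)-o(1)}/(1+y^2).$$

Suppose that b) holds. The function $G$ extends to an entire function. At $z=x+iv$, the contribution of $d$ to $|G'(z)|$ is at most
$$\sqrt L\,n^{v^2/2-(|x|-\tau)^2/2}\le\sqrt L\,n^{W(z)-b+m(\tau)/2}.$$
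By the Cauchy–Schwarz inequality, the contribution of $h$ is at most
$$\Delta\,n^{v^2/2+o(1)}\Big(\int(1+y^2)|y-z|^2n^{-m(y)-(x-y)^2}dy\Big)^{1/2}.$$
The definition of $w$ gives $n^{-m(y)-(x-y)^2}\le Cn^{2(w(x)-b)}e^{-(x-y)^2}$. So, uniformly on $\mathbb C$,
$$|G'(z)|\le\delta\,n^{W(z)+o(1)}(1+|z|)^2. \tag{12}$$

Cauchy's estimates now give $|G^{(j)}(x)|\le C_j\delta n^2(1+|x|)^2$ on $\mathbb R$, for $j\ge1$. Each $x\in S_A$ is an endpoint of an interval $I\subset S_A$ of length $l=n^{-\eta/4}$. On $I$, $G$ is within $\delta$ of a constant. Taylor's formula and the equivalence of norms on polynomials of degree less than $j$ give
$$|G'(x)|\le C_j\big(\delta/l+l^{j-1}\sup_I|G^{(j)}|\big)\le C_\eta\,\delta\,n^{\eta/4}(1+|x|)^2, \tag{13}$$
on choosing $j\ge1+8/\eta$.

Since $(1+|z|)^2|e^{-z^2}|\le2e^{2v^2}$, (12) and (13) show that
$$u(z)=\frac1{L+4}\log\frac{|G'(z)e^{-z^2}|}\delta-\frac\eta2$$
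belongs to $\mathcal U$ for large $n$. By (2), $|G'|\le\delta n^{\gamma+\eta/2+o(1)}\to0$ uniformly on $(0,A)$. This contradicts $G(A)-G(0)\ge1-\delta$. So a) holds, and $R_n\ge n^{\rho-\eta}/512$. $\square$

## 5. Proof of Theorem 2.3

### 5.1. Large gaps

We first construct a continuous function $\psi\ge0$ on $\mathbb C$ such that $v^2/2-\psi$ is subharmonic, $\psi=0$ for $x\le0$, and $\psi=1/2$ on $[2/\pi,\infty)$.

By (3), $\Psi$ maps the boundary of the first quadrant one-to-one onto the boundary of
$$\mathcal O=\{x+iv:0<v<1,\ x>\tfrac2\pi v\operatorname{artanh}v\}.$$
As $\operatorname{Im}\Psi$ is bounded, the argument principle shows that $\Psi$ maps the quadrant conformally onto $\mathcal O$. On $\mathcal O$, define
$$u_0(\Psi(\zeta))=\frac12-\operatorname{Re}\int_0^\zeta t\,\Psi'(t)\,dt,\qquad\psi=\frac12+\frac{v^2}2-u_0.$$
Then $\nabla u_0=(-\operatorname{Re}\zeta,\operatorname{Im}\zeta)$. On the curved side of $\mathcal O$ we have $\zeta=iv$, so $\nabla\psi$ and $\psi$ vanish there. Since $\partial_x\psi>0$ in $\mathcal O$, we get $\psi\ge0$. Next,
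$$\int_0^\infty t\,\Psi'(t)\,dt=\int_0^\infty\Big(\frac2\pi-\Psi(t)\Big)dt=\int_0^1q\,dq=\frac12.$$
So $u_0$ decreases from $1/2$ to $0$ on $[0,2/\pi]$ and vanishes on $[2/\pi,\infty)$. It is nonnegative, since $\partial_vu_0\ge0$.

Extend $\psi$ evenly in $v$, and by zero elsewhere. Off the half-line $[2/\pi,\infty)$, the function $u_0=1/2+v^2/2-\psi$ is $C^1$, with Laplacian $0$ or $1$. On the half-line it attains its minimum. It is therefore subharmonic, as required.

Now let $x_1=A-(2/\pi)\sqrt b$. The hypothesis of i) says that $x_1>(A+\tau)/2$. By (11), for $|x|>(A+\tau)/2$ we have $w(x)=b/2+(A-|x|)_+^2/2$, which is convex on each half-line. Moreover $W$ is subharmonic, since $w(x)+x^2/2$ is convex. It follows that
$$W(z)-b\,\psi\Big(\frac{z-x_1}{\sqrt b}\Big)-b\,\psi\Big(\frac{-z-x_1}{\sqrt b}\Big)$$
belongs to $\mathcal U$. Its value at $\tau$ is $b-m(\tau)/2$, which proves i).

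### 5.2. The threshold

Let $b=1$, and indicate the dependence on $A$ by a subscript. By (11), $w=1/2+\omega_A$ with $\omega_A(x)=A^2\omega(|x|/A)$, where
$$\omega(x)=\begin{cases}x^2/2,&0\le x\le1/4,\\ 1/16-(x-1/2)^2/2,&1/4\le x\le3/4,\\ (1-x)_+^2/2,&x\ge3/4.\end{cases}$$
The definition of $w$ shows that $\omega_A$ is nondecreasing in $A$.

**1) Strict monotonicity.** Let $A<B<B'<A'$ and $\theta=(A/B)^2$. Let $\chi$ be smooth, equal to $1$ near $[-B,B]$, and supported in $[-B',B']$. Put $e(x)=\theta(\eta x-\eta^2/2)\chi(x)$. For small $\eta>0$ we have $|e''|\le1-\theta$ and
$$\theta\,\omega_B(x-\eta)+e(x)\le\omega_{A'}(x).$$
Indeed, for $|x|\le B/8$ the left side equals $\theta x^2/2$. For $B/8\le|x|\le B'$ it is at most $\theta\omega_{A'}(x)+O(\eta)$, and $\omega_{A'}$ is bounded away from zero there. For $|x|\ge B'$ it vanishes.

Hence, for every $u\in\mathcal U_A$, the function
$$u\big((z-\eta)A/B\big)+e(x)+(1-\theta)v^2/2$$
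belongs to $\mathcal U_{A'}$. For $0<x_0<A$, its value at $Bx_0/A+\eta$ is at least $u(x_0)+\theta\eta^2/2$. Since $0\in\mathcal U_A$, we conclude that $\gamma_{A'}\ge\gamma_A+\theta\eta^2/2$.

**2) Small gaps.** The function $R(z)=\operatorname{Re}\sqrt{A^2-z^2}$ is nonnegative and continuous, vanishes on $S_A$, and is harmonic elsewhere. It is thus subharmonic. The identity $(R^2-v^2)(1+x^2/R^2)=A^2$ gives $v^2\le R^2\le A^2+v^2$.

For $A<1$ we have $\sqrt{1-A^2}\,R\le(1+v^2)/2$, so $\sqrt{1-A^2}\,R\in\mathcal U_A$. Conversely, the maximum principle in $\{|v|<1\}\setminus S_A$ shows that every $u\in\mathcal U_A$ is at most $(1+A^2/16)R$ there. Therefore
$$A\sqrt{1-A^2}\le\gamma_A\le A+A^3/16.$$

**3) Location of the threshold.** Let $u\in\mathcal U_A$. The function $u(\frac{\pi A}2\Psi(\zeta))$ is subharmonic and bounded above in the right half-plane. By (3) and Poisson's formula, for $t>0$,
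$$u\Big(\frac{\pi A}2\Psi(t)\Big)-\frac12\le\frac{2t}\pi\left[A^2\int_0^1\frac{\pi^2q^2/8+\omega(q\operatorname{artanh}q)}{t^2+q^2}\,dq-\frac12\int_1^\infty\frac{dq}{t^2+q^2}\right].$$
Since $q^2/(t^2+q^2)$ increases with $q$, the bracket is at most
$$\frac{A^2(\pi^2/8+J)-1/2}{1+t^2},\qquad J=\int_0^1\frac{\omega(q\operatorname{artanh}q)}{q^2}\,dq.$$
For $q\le1/2$, use $\omega(x)\le x^2/2$ and $\operatorname{artanh}q\le1.1q$. For $q>1/2$, use $\omega\le1/16$. This gives $J\le1.21/48+1/16<0.088$, so the bracket is negative when $A=0.61$. The points $\frac{\pi A}2\Psi(t)$ cover $(0,A)$, and hence $\rho_{0.61}\ge1/2$.

Finally, standard Gaussian noise satisfies **LC**, with $a_n^\star=(2\sqrt L-1)/\pi$. Theorems 2.1 ii) and 2.2 then give $\rho_A\le1/2$ for $A>2/\pi$. By strict monotonicity, $A^\star=\sup\{A:\rho_A\ge1/2\}$ has the stated properties. $\square$

## 6. Some consequences

### 6.1. Examples

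Table 1 evaluates the threshold for several standard distributions. The logistic and Student distributions are normal scale mixtures, with $\Omega(\xi)\sim\pi|\xi|$ and $\Omega(\xi)\sim\sqrt\nu\,|\xi|$ respectively. For the symmetric stable distribution, $\Omega(\xi)=|\xi|^\alpha$. In the range shown, all three satisfy **TL**.

TABLE 1. Minimal gap for an error $O(\sqrt n)$, up to a factor $1+o(1)$.

| Noise | Order of the largest noise term | Minimal gap |
|---|---|---|
| Exponential, Laplace | $\log n$ | any fixed $a>0$ suffices |
| Logistic | $\log n$ | $2\log\log n$ |
| Student, $\nu$ degrees of freedom | $n^{1/\nu}$ | $(2\sqrt\nu/\pi)\log\log n$ |
| Symmetric stable, $1<\alpha<2$ | $n^{1/\alpha}$ | $\frac{2\alpha}{\pi(\alpha-1)}(\frac12\log n)^{1-1/\alpha}$ |
| Gaussian | $\sqrt{2\log n}$ | $A^\star\sqrt{\log n}$ |

### 6.2. Random thresholding

Let $I$ be the support of $\mu$, and let $\hat I$ be the set of indices of the $\hat k$ largest $|y_i|$.

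**Corollary 6.1.** *Let the noise be Gaussian with unknown variance.*

*i) Under* **G1** *and* **G2**, *$\mathbb E|\hat I\triangle I|\le n^{m(\tau)+o(1)}$ uniformly over $\Theta(s,a)$.*

*ii) Let the $\mu_i$ be i.i.d. with law $(1-t^\star)\delta_0+t^\star\nu_n$, independent of the noise. Suppose that $0<t^\star<1$, and that $\nu_n$ is any law on $S_{A\sigma\sqrt L}$ with $A>A^\star$. Then $\sqrt n(\hat k/n-t^\star)$ converges in distribution to $\mathcal N(0,t^\star(1-t^\star))$.*

*Proof.* The set $I_\tau=\{i:|y_i|>\tau\sigma\sqrt L\}$ satisfies $\mathbb E|I_\tau\triangle I|\le2n^{m(\tau)}$. Using $|I_\tau|$ as an estimator in Theorem 2.2 shows that $\rho\le m(\tau)$. The sets $\hat I$ and $I_\tau$ are nested, so $|\hat I\triangle I|\le|\hat k-k|+2|I_\tau\triangle I|$. This proves i).

For ii), take $t_0>t^\star$. Theorems 2.2 and 2.3 give $\hat k-k=o_P(\sqrt n)$, and $k$ is binomial. $\square$

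The exponent in i) is the minimax one for selection [3]. The limit in ii) is the one that would be obtained if $I$ were observed.

## 7. Appendix

*Proof of Lemma 3.1.* Take $z_0=0$. Hörmander's theorem ([12], Th. 4.4.2) states that, for subharmonic $\varphi$, the equation $\bar\partial U=g$ has a solution with
$$\int|U|^2e^{-2\varphi}(1+|z|^2)^{-2}\le\int|g|^2e^{-2\varphi}$$
whenever the right side is finite. Let $\chi$ be smooth, supported in $\mathbb D(0,r)$ and equal to $1$ on $\mathbb D(0,r/2)$, with $0\le\chi\le1$ and $|\nabla\chi|\le C/r$. Take $g=\bar\partial\chi/z$. Then $F=\chi-zU$ is entire, $F(0)=1$, and
$$\int|F|^2e^{-2\varphi}(1+|z|^2)^{-3}\le Cr^{-2}\exp\Big(-2\inf_{\mathbb D(0,r)}\varphi\Big).$$
The mean value inequality for $|F|^2$ on $\mathbb D(z,r)$ completes the proof. $\square$

*Proof of Lemma 3.2.* Suppose that b) fails. The set $\mathcal H=\{h:\|h\|_\infty\le\Delta,\ n\int h^2f_0\le\Delta^2\}$ is convex and weak-$*$ compact. Let $\lambda$ range over the finitely supported signed measures on $S_a$ of total variation at most $p$. The quantity $n\int(1+G(0)-G)\,d\lambda$ is affine in each of $h$ and $\lambda$, and weak-$*$ continuous in $h$. For each $h\in\mathcal H$, its supremum over $\lambda$ is at least $np\delta=\Delta$. Under these conditions the minimax theorem [10] allows us to exchange infimum and supremum. So a single $\lambda=\lambda_+-\lambda_-$ makes it at least $\Delta/2$ for all $h\in\mathcal H$.

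Consider the priors $\pi_\pm=(1-p-\|\lambda_\pm\|)\delta_0+p\nu+\lambda_\pm$. Their marginal densities satisfy $f_\pm\ge f_0/2$. Let $e_\pm$ be the mean of $X=k-\sum_id(y_i)$ when the $\mu_i$ are i.i.d. with law $\pi_\pm$. The choice of $\lambda$ means that
$$e_+-e_-\ge\Delta/2+\Delta',\qquad\text{where}\quad\Delta'=\sup_{h\in\mathcal H}n\int h(f_+-f_-).$$
Multiply $\lambda$ by $(\Delta/16)/(\Delta/2+\Delta')<1$. For the new priors, $e_+-e_-\ge\Delta/16\ge\Delta'$.

Let $T=n\int(f_+-f_-)^2/(f_++f_-)$. The function $\Delta(1\wedge T^{-1/2})(f_+-f_-)/(f_++f_-)$ belongs to $\mathcal H$. Hence $T\wedge\sqrt T\le1/16$, and so $T\le1/16$. Since $n\int(\sqrt{f_+}-\sqrt{f_-})^2\le T$, the two laws of the sample are within $\sqrt T\le1/4$ in total variation.

For any estimator $\check k$, it follows that under one of the two priors $\check k-\sum_id(y_i)$ misses the corresponding $e_\pm$ by at least $\Delta/32$ with probability at least $3/8$. Under either prior $\operatorname{Var}X\le V$, so $\mathbb P(|X-e_\pm|>\Delta/64)\le1/8$. Also $\mathbb P(k>s)\le2/s\le1/8$. Thus, with probability at least $1/8$, we have both $\mu\in\Theta(s,a)$ and $|\check k-k|\ge\Delta/64$. This gives a). $\square$

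*Proof of Lemma 4.1.* For $x\ge0$ we have $\mathbb P(Z>x)\le C\,\mathbb P(x\le Z\le x+1/2)$. Applying this at $x=\big||\mu_i|-t\big|$ gives $\operatorname{Var}N(t)\le C\,\mathbb ED(t,1/2)$. Bernstein's inequality, applied to $N(t)$ and to $D(t,1/2)$, then shows that for fixed $t$
$$|N(t)-\mathbb EN(t)|\le CL\sqrt{1+D(t,1/2)} \tag{14}$$
with probability at least $1-n^{-5}$.

Use (14) at the points of the grid $n^{-1}\mathbb N$ that lie within $L$ of some $|\mu_i|$. There are at most $n^3$ of them. At all other grid points, the left side of (14) is at most $1$ on the event $\max_i|\varepsilon_i|\le L$. Now $N$ is monotone, and $\mathbb EN=N_{\pi_\mu,1}$ changes by at most $1$ between neighboring grid points. So (14) extends to all $t\ge0$, with $D(t,1)$ on the right and a larger $C$. This proves the first assertion.

For the second, uniformly over integers $0\le j\le4\sqrt L+1$,
$$\mathbb ED(j,3)\le ne^{-(j-3)_+^2/2}+se^{-(a-j-3)_+^2/2}\le n^{m(j/\sqrt L)+o(1)}.$$
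As $m\ge0$, Bernstein's inequality and a union bound settle the range $y\le4$. For $y>4$ we have $m(y)=b$. On the event $\max_i|\varepsilon_i|\le3\sqrt L$, only the non null coordinates can then contribute to $D(y\sqrt L,2)$, and there are at most $n^b$ of them. $\square$

*Proof of Lemma 4.2.* We may symmetrize $\pi_n$ and $\pi_n'$. Pass to a subsequence along which $\kappa_n\to\kappa\in[0,\infty]$ and the measures converge vaguely to $\pi$ and $\pi'$. Both limits have mass at least $1-t_0$ at zero. By hypothesis, $\pi_n*\mathcal N(0,\kappa_n^2)$ converges vaguely to the non zero measure $\pi'*\mathcal N(0,1)$. This excludes $\kappa=\infty$ and gives $\pi*\mathcal N(0,\kappa^2)=\pi'*\mathcal N(0,1)$. If $\kappa<1$, Fourier transforms show that $\pi=\pi'*\mathcal N(0,1-\kappa^2)$, which has no atom. The case $\kappa>1$ is symmetric. Hence $\kappa=1$. $\square$
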